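# Contiguous Reducers and Resource Reuse over Paths: A Square-Root Law for Fragmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A reducer removes a data race by spreading the updates of a variable over extra memory cells. Das et al. (SPAA 2019) let reducers share these cells by routing each cell along a source-to-sink path of the program's DAG. Their model counts cells but gives them no addresses. We ask how much more space is needed when every reducer must occupy one contiguous segment, or at most $q$ segments.

Let $B$ be the space needed with routing, and $N$ the space needed with no reuse. We show that $24\sqrt{BN}$ cells always suffice for contiguous reducers, and we find such a layout in polynomial time. If every path has at most $h$ reducers, each of size at most $R$, the worst-case overhead relative to $B$ is
$$\Theta\left(\min\left\{\sqrt h,\ 1+\frac{\log R}{\log 2q}\right\}\right),$$
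with absolute constants. If sizes are unrestricted and $q\ge h$, it is $\sqrt{h/2}+O(1)$.

We also fix the space budget and let the reducer sizes be chosen freely. For recursive binary and multiway reducers, the worst-case slowdown caused by contiguity on DAGs of depth $h$ is then $\Theta(\sqrt h)$.

## 1 Introduction

When logically parallel instructions update the same variable, a lock keeps the result correct but serializes the updates. If the updates are associative and commutative, a reducer can collect them in several extra cells and combine the partial results afterwards. More cells usually give a faster reducer.

Das et al. [5] study this tradeoff on a DAG whose nodes are variables and whose arcs are updates. To avoid a global memory manager, they start all extra space at the source and let it flow to the sink. A cell may serve every reducer on its path. The idea comes from fork-join programs, in which a call receives a pointer to a segment and divides the segment among its children.

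In a fork-join program each reducer then gets an array. In a general DAG it may not. Take nodes $u_1,\dots,u_b$ and $w_1,\dots,w_b$ that need $b$ cells each. For every $i,j$ add a node $v_{ij}$ that needs one cell, with arcs $u_i\to v_{ij}\to w_j$. A flow of $b^2$ cells serves all nodes. But these cells form a matrix whose rows go to the $u_i$ and whose columns go to the $w_j$, and rows and columns cannot both be contiguous.

**Question 1.1.** *Suppose reducers of given sizes can be served by routing $B$ cells. How large an address range is needed if each reducer must occupy one segment, or at most $q$ segments?*

A program with a fixed budget could use smaller reducers instead of more space.

**Question 1.2.** *For a fixed budget and freely chosen reducer sizes, by how much can the same requirement increase the optimal makespan?*

The obstacle in the example is a small reducer between two large ones. We show that such valleys determine the worst case. A cell can be reused efficiently along reducers whose sizes first rise and then fall, and in the worst DAGs it can do almost nothing more. Both questions thus reduce to covering a sequence by unimodal subsequences, which is where the square root comes from.

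Table 1 lists the results. Here $h$ bounds the number of reducers on a path, $R$ bounds their sizes, and $N$ is their total size.

| Setting | Quantity | Bound | Where |
|---|---|---|---|
| One segment, every instance | space | at most $24\sqrt{BN}$ | Theorem 3.5 |
| $q$ segments | worst-case space$/B$ | $\Theta(\min\{\sqrt h,\ 1+\log R/\log 2q\})$ | Theorem 4.1 |
| $q\ge h$ segments, any sizes | worst-case space$/B$ | $\sqrt{h/2}+O(1)$ | Theorem 4.1 |
| One segment, at most $M\ge2$ source-to-sink paths | worst-case space$/B$ | $\Theta(\sqrt{\log M})$ | Corollary 4.5 |
| $q$ segments, binary or multiway reducers, depth $h$ | worst-case slowdown | $\Theta(\sqrt h)$ | Theorem 4.6 |

*Table 1: The cost of keeping reducers in few segments.*

In terms of the number $n$ of nodes, the worst-case overhead for one segment is $\Theta(\sqrt{\log n})$ on DAGs of logarithmic depth and on DAGs with polynomially many paths. For arbitrary $n$-node DAGs we do not determine it. It lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$.

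### Related Work

For $q=1$, Question 1.1 compares the interval chromatic number of a weighted cocomparability graph with its maximum clique weight. The two are equal for series-parallel orders, and for all two-dimensional orders, by Hoffman's theorem that comparability graphs are superperfect (see [8]). For interval orders the problem is offline dynamic storage allocation, where the ratio is bounded by a constant [9, 7, 2].

The general bound known to us comes from giving each size class its own address range. Pemmaraju, Penumatcha and Raman [12] use this method for an $O(\log n)$-approximation on chordal graphs. It applies here too (Lemma 3.7), but gives no bound in terms of depth alone. Heuristics for packing memory under a conflict graph appear in [17], and for parallel task graphs in [11]. In online allocation, logarithmic fragmentation is unavoidable [13]. Bender et al. [1] study allocation with and without the splitting of requests. We know of no published work that determines any of the rates in Table 1.

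Our tools have several predecessors. Gluing equal blocks in pairs recalls the buddy system [10] and the boxing of jobs in [2]. Our additional step is to reroute all blocks by an integral flow after each round, so that rounding losses do not accumulate. Extremal questions on unimodal subsequences are classical; see Chung [3]. Lemma 3.1 is a unimodal analogue of the weighted Erdős–Szekeres theorem [16]. Its proof adapts Seidenberg's labels [14], in the square-packing form used for monotone subsequences in the work on Erdős Problem 1026 [15].

## 2 Preliminaries, Problem Formulation

Let $D$ be an $n$-node DAG with one source and one sink. Write $u\prec v$ if $u\ne v$ and there is a path from $u$ to $v$. Chains and antichains refer to this order unless another is specified. Logarithms have base 2.

Each node $v$ has an integer *demand* $r_v\ge0$, the size of its reducer. Put $r(U)=\sum_{v\in U}r_v$. Nodes of demand zero matter only through $\prec$, and we omit them from chains. Let $N$ be the total demand, and let $B$ be the largest demand of an antichain.

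**Routed space.** We use Dilworth's theorem [6] with multiplicities.

**Fact 2.1.** *In a finite poset with nonnegative integer weights $w_v$, the least number of chains, with repetition, that contain each $v$ exactly $w_v$ times equals the largest weight of an antichain.*

The chains and their multiplicities can be computed in polynomial time by a minimum flow. Every chain extends to a source-to-sink path, so $B$ is exactly the space that these demands need in the model of [5]. If every chain has at most $h$ nodes, then $B\le N\le hB$.

We also use the easy direction with real weights. If chains of total weight $W$ cover each $v$ with weight at least $w_v$, then every antichain has weight at most $W$.

**Layouts.** A *layout of size $S$* gives each node a set $A_v\subseteq\{0,\dots,S-1\}$ of at least $r_v$ cells, so that the users of each cell form a chain. It is a *$q$-layout* if each $A_v$ is a union of at most $q$ intervals. Let $S_q$ be the least size of a $q$-layout. Clearly $B\le S_q\le N$.

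Layouts of disjoint sets of nodes can be placed side by side. A layout that is valid for an order with fewer comparable pairs is valid for $\prec$.

**Overhead.** Let $\rho(q,h,R)$ be the supremum of $S_q/B$ over instances whose chains have at most $h$ nodes and whose demands are at most $R$. Put $\rho(q,h)=\sup_R\rho(q,h,R)$.

**Unimodal chains.** A sequence is *unimodal* if it is first non-decreasing and then non-increasing. Either part may be empty. A chain is unimodal if its sequence of demands is.

**Reducers and makespan.** As in [5], a node of in-degree $d$ takes time

- $d$ with no reducer;
- $\lceil d/2^i\rceil+i+1$ with a recursive binary reducer of $2^i$ cells, $i\ge1$;
- $\lceil d/j\rceil+j$ with a multiway reducer of $j\ge2$ cells.

The makespan is the largest total time along a path. Fix one of the two reducer types. Let $T(B)$ be the least makespan over reducer sizes that can be served by routing $B$ cells. Let $T_q(S)$ be the least makespan over sizes that have a $q$-layout of size $S$. The *depth* of $D$ is the largest number of nodes on a path.

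## 3 Approximation Algorithms

We first cover the demands fractionally by unimodal chains. We then round the cover to a layout.

### 3.1 Covering by Unimodal Chains

**Lemma 3.1.** *Every sequence of $\ell$ numbers has a family of nonnegatively weighted unimodal subsequences, of total weight at most $(\sqrt\ell+1)/\sqrt2$, that covers each position with weight at least 1.*

*Proof.* Let $y_1,\dots,y_\ell\ge0$ give every unimodal subsequence weight at most 1. By LP duality it suffices to show $\sum_i y_i\le(\sqrt\ell+1)/\sqrt2$.

Let $a_i$ be the largest weight of a non-decreasing subsequence ending at position $i$. Let $c_i$ be the largest weight of a non-increasing subsequence starting there. Joining the two gives $a_i+c_i-y_i\le1$.

Consider the open squares $(a_i-y_i,a_i)\times(c_i-y_i,c_i)$ in the positive quadrant. Let $i<j$. If entry $i$ is at most entry $j$, then $a_j-y_j\ge a_i$. Otherwise $c_i-y_i\ge c_j$. So the squares are pairwise disjoint.

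Let $\Delta$ be the triangle with corners $(0,0),(1,0),(0,1)$, and put $z_i=\max\{0,a_i+c_i-1\}\le y_i$. The part of square $i$ outside $\Delta$ is a right triangle with legs $z_i$. The hypotenuses of these triangles are disjoint parts of the hypotenuse of $\Delta$. Hence
$$\sum_i z_i\le1,\qquad \sum_i\left(y_i^2-z_i^2/2\right)\le\frac12 .$$
Now sum the inequalities $y_i\le\sqrt{y_i^2-z_i^2/2}+z_i/\sqrt2$ and apply Cauchy–Schwarz. This gives $\sum_i y_i\le\sqrt{\ell/2}+1/\sqrt2$. ∎

**Corollary 3.2.** *There is a weighted family of nonempty unimodal chains that covers each $v$ with weight exactly $r_v$ and has total weight*
$$W\le\sqrt{BN/2}+B/\sqrt2 .$$

*Proof.* Take the $B$ chains of Fact 2.1. Their lengths $\ell_j$ sum to $N$, so $\sum_j\sqrt{\ell_j}\le\sqrt{BN}$. Apply Lemma 3.1 to each chain. Excess coverage can be removed, because a subsequence of a unimodal sequence is unimodal. ∎

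### 3.2 Rounding along Monotone Chains

The loss in the next lemma does not depend on the number of different sizes.

**Lemma 3.3.** *Let each element $v$ of a finite poset have a power of two $s_v\ge1$ and an integer $n_v\ge0$. Suppose that $u<v$ implies $s_u\le s_v$, and that every antichain satisfies $\sum_v(n_v+1)s_v\le L$.*

*Then there is a layout of size at most $L$ in which each $v$ receives $n_v$ disjoint intervals of length $s_v$, called its pieces. Any two pieces in the layout are nested or disjoint.*

*Proof.* We work in phases $s=1,2,4,\dots$. In phase $s$, a *token* consists of a block of $s$ cells and an *itinerary*. The itinerary is a chain of elements with $s_v\ge s$. Two invariants hold at the start of the phase.

1. Every element that already uses a cell of a token's block is below every element of its itinerary.
2. Every $v$ with $s_v\ge s$ lies on at least $(n_v+1)s_v/s-1$ itineraries.

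For $s=1$, Fact 2.1 provides at most $L$ such tokens, with unused blocks. A phase has three steps.

**Serve.** Each $v$ with $s_v=s$ chooses $n_v$ tokens whose itineraries contain it, and takes their blocks as its pieces. There are enough by Invariant 2. The users of each cell still form a chain by Invariant 1.

Delete the elements with $s_v=s$ from all itineraries. They form a prefix of each itinerary, so Invariant 1 continues to hold.

**Pair.** Scan the remaining elements in a linear extension. At $v$, as long as two unpaired tokens have $v$ on their itineraries, pair them. Call $v$ their *meeting point*, and delete everything below $v$ from both itineraries. After the scan, retire the unpaired tokens.

At most one token containing $v$ is unpaired at the end of $v$'s turn. Every other token containing $v$ has its meeting point at or below $v$, and so keeps $v$. Thus $v$ lies on at least $(n_v+1)s_v/s-2$ itineraries of paired tokens.

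**Reroute.** Concatenate the two blocks of each pair into a block of length $2s$. Consider the network with an arc $u\to v$ whenever $u<v$, and an arc from every element to a sink. Send half a unit of flow along each paired token's itinerary and on to the sink.

Each pair supplies one unit at its meeting point. The flow through $v$, including the supply at $v$, is at least
$$(n_v+1)\frac{s_v}{2s}-1 .$$
This is an integer, because $s_v\ge2s$. By the integrality theorem for flows with lower bounds [4], some integral flow has the same supplies and meets these bounds. Decompose it into one chain per pair, starting at the pair's meeting point. This chain is the itinerary of the new block.

Invariant 2 now holds for $2s$. Invariant 1 holds because all users of both halves are below the meeting point.

When all elements have been served, place the retired and remaining blocks side by side. No cell was ever added, so the size is at most $L$. Every piece was a whole block in some phase, so pieces are nested or disjoint. ∎

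### 3.3 One Segment per Reducer

**Lemma 3.4.** *Let $s_v$ be the least power of two with $s_v\ge r_v$. Suppose chains of total weight $W$, each unimodal in the values $s_v$, cover every $v$ with weight at least $r_v$. Then $S_1\le16W$.*

*Proof.* Cut each chain into a non-decreasing and a non-increasing part. Let $U$ be the set of nodes $v$ that receive weight at least $r_v/2$ from the non-decreasing parts. Order $U$ by setting $u<v$ if $u\prec v$ and $s_u\le s_v$.

Every antichain of this order has demand at most $2W$, and hence $\sum_v 2s_v\le8W$. Lemma 3.3 with $n_v=1$ lays out $U$ in at most $8W$ cells.

Each remaining node receives at least half its demand from the non-increasing parts. Treat these nodes in the same way, with $\prec$ reversed. ∎

**Theorem 3.5.** *A 1-layout of size at most $24\sqrt{BN}$ can be computed in polynomial time. If every chain has at most $h$ nodes, its size is at most $24\sqrt h\,B$.*

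*Proof.* Give private cells to the nodes with $r_v\le B/n$. This takes at most $B$ cells. Apply Corollary 3.2 and Lemma 3.4 to the other nodes. Since $B\le\sqrt{BN}$, the total size is at most $(1+16\sqrt2)\sqrt{BN}\le24\sqrt{BN}$.

The LP of Lemma 3.1 can be solved in polynomial time, because dynamic programming finds a heaviest unimodal subsequence and so separates its dual. Run Lemma 3.3 with the smallest $s_v$ as the unit of length. This unit exceeds $B/n$, so there are $O(n^{3/2})$ tokens and $O(\log n)$ phases. ∎

### 3.4 Improved Bounds for Several Segments

With several segments per reducer, the two sides of a unimodal chain can keep the same cells. This gives the optimal leading constant.

**Theorem 3.6.** *For every $q\ge1$,*
$$S_q\le\sqrt{BN/2}+2B+32N/q .$$

*Proof.* Since $S_q\le N$, we may assume $q\ge6$. By Fact 2.1, the nodes with $r_v\le q$ have a $q$-layout of size at most $B$. Set them aside.

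For the other nodes take the family of Corollary 3.2, of total weight $W$. It remains to lay them out in $W+32N/q$ cells.

**Three copies.** Mark a node of largest demand in each chain as its peak. Write $r_v=r_v^-+r_v^0+r_v^+$, according to whether $v$ occurs before, at, or after the peak.

Let $s_v$ be the least power of two that is at least $2r_v/q$. Then $s_v<4r_v/q$. Replace $v$ by copies $v^-,v^0,v^+$, where copy $v^*$ asks for $\lceil r_v^*/s_v\rceil$ pieces of length $s_v$. Together they ask for at most $q/2+3\le q$ pieces.

**Two layouts.** The *left poset* consists of all copies $v^-$ and $v^0$. Its relations are $u^-<v^-$ and $u^-<v^0$ whenever $u\prec v$ and $r_u\le r_v$.

The parts of our chains up to and including their peaks are chains of this poset. So $\sum r_v^*\le W$ on each of its antichains. Each copy also satisfies
$$\left(\lceil r_v^*/s_v\rceil+1\right)s_v\le r_v^*+2s_v .$$
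Lemma 3.3 therefore gives a left layout of size at most $W+4\sum_v s_v\le W+16N/q$. Reversing $\prec$ gives a right layout of the copies $v^+$ and $v^0$, with the same bound.

**Gluing.** Call the pieces of the copies $v^0$ *peak pieces*. These copies are maximal in both posets. Hence, in either layout, the peak pieces are pairwise disjoint. Their total length is at least $\sum_v r_v^0=W$. A piece that meets a peak piece is no longer than it, and so lies inside it.

For each $v$, match its right peak pieces with its left peak pieces. Translate each right peak piece, with everything inside it, onto its partner. Append the rest of the right layout to the left layout. No piece is cut, and the size is at most $2(W+16N/q)-W$.

A cell in a peak piece of $v$ is now used by a chain below $v$, by $v$, and by a chain above $v$. Every other cell keeps its users from one of the two layouts. So the users of each cell form a chain of distinct nodes. Each $v$ receives at least $r_v$ cells in at most $q$ intervals. ∎

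For small demands, the standard method of size classes is better.

**Lemma 3.7.** *If all demands are at most $R$, then $S_q\le2B\,(1+\log R/\log 2q)$. Also, $S_1=O(B\log n)$.*

*Proof.* Serve the nodes with $(2q)^i\le r_v<(2q)^{i+1}$ from blocks of length $2(2q)^i$. Each such node needs at most $q$ blocks, of total length at most $2r_v$. By Fact 2.1 applied to blocks, $2B$ cells suffice for the class. This proves the first claim.

For the second, give private cells to demands at most $B/n$. Only $O(\log n)$ classes remain. ∎

### 3.5 DAGs with Few Paths

A deep DAG still has small overhead if it has few paths.

**Theorem 3.8.** *If $D$ has at most $M$ source-to-sink paths, then $S_1=O(B\sqrt{1+\log M})$.*

*Proof.* Take an integral flow of value $B$ that carries $f_v\ge r_v$ through each node. Raise the demands to $f_v$.

Walk from the source, leaving each node $u$ by arc $e$ with probability $f_e/f_u$. The resulting path $P$ visits $v$ with probability $f_v/B$. A step from $u$ to $w$ has probability at most $\min\{1,f_w/f_u\}$. So the total descent of $\log f$ along $P$ is at most $-\log\Pr[P]$.

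The total ascent equals the total descent, since both ends carry $B$. The entropy of $P$ is at most $\log M$. Hence the expected total variation of $\log f$ along $P$ is at most $2\log M$.

Call $\lceil\log f_v\rceil$ the level of $v$, and lay out the even and odd levels separately. Restrict $P$ to the nodes of one parity. Each change of level then changes $\log f$ by more than 1. The expected number of maximal runs of equal level is therefore at most $1+2\log M$.

Apply Lemma 3.1 to the sequence of runs of each $P$, and multiply the weights by $B\Pr[P]$. The resulting chains are unimodal in level, and they cover each node of this parity with weight at least $f_v$. By concavity, their total weight is at most $B(\sqrt{1+2\log M}+1)/\sqrt2$. Lemma 3.4 completes the proof. ∎

## 4 Lower Bounds

Section 4.1 gives one family of DAGs that matches the bounds in $h$, $R$, $q$ and $M$. Section 4.2 adapts it to reducers whose sizes can be chosen.

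### 4.1 Reducers of Prescribed Sizes

**Theorem 4.1.** *For all positive integers $q,h,R$,*
$$\rho(q,h,R)=\Theta\left(\min\left\{\sqrt h,\ 1+\frac{\log R}{\log 2q}\right\}\right),$$
*with absolute constants. Moreover,*
$$\sqrt{h/2}-\frac14\ \le\ \rho(q,h)\ \le\ \sqrt{h/2}+2+\frac{32h}{q}.$$

The upper bounds follow from Theorem 3.5, Theorem 3.6 and Lemma 3.7. For the lower bounds, fix integers $k\ge1$ and $b\ge2$, and put $H=k(k+1)/2$.

**The level sequence.** Let $\sigma_1,\dots,\sigma_H$ be the concatenation of the runs
$$(k),\quad(k-1,k),\quad\dots,\quad(1,2,\dots,k).$$

**Lemma 4.2.** *Every unimodal subsequence of $\sigma$ has at most $k$ entries.*

*Proof.* The value $j$ in run $i$ has position $j+i-k$ within that run. This position strictly increases along any non-decreasing subsequence. A non-increasing subsequence takes at most one entry from each run. So a unimodal subsequence that peaks at this entry has length at most $(j+i-k)+(k-i)=j\le k$. ∎

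**The DAG $D(k,b)$.** Let $a_i$ be the total ascent of $\sigma$ after position $i$, and $c_i$ its total descent before position $i$:
$$a_i=\sum_{j=i}^{H-1}(\sigma_{j+1}-\sigma_j)^+,\qquad c_i=\sum_{j=1}^{i-1}(\sigma_j-\sigma_{j+1})^+ .$$
The sum $a_i+c_i+\sigma_i$ does not depend on $i$. At $i=1$ it equals $k(k-1)/2+k=H$.

Layer $i$ has a node $(i,\alpha,\beta)$ for each pair of strings of lengths $a_i$ and $c_i$ over a $b$-letter alphabet. This node has *level* $\sigma_i$ and demand $b^{\sigma_i}$. There is an arc from $(i,\alpha,\beta)$ to $(i+1,\alpha',\beta')$ if $\alpha'$ is a prefix of $\alpha$ and $\beta$ is a prefix of $\beta'$. Add a source before layer 1 and a sink after layer $H$, both of demand zero.

**Lemma 4.3.** *The DAG $D(k,b)$ has the following properties.*

1. *For any two nodes $u\prec w$ in the layers, each layer has at most one node $v$ with $u\prec v\prec w$.*
2. *Some random source-to-sink path visits each node $v$ of the layers with probability $r_v/b^H$. Consequently $B=b^H$ and $N=HB$.*
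3. *There are at most $b^{2(H-k)}$ source-to-sink paths, and $b^{H-1}\le n\le Hb^{H-1}+2$.*

*Proof.* For (1), the first string of $v$ is a prefix of the first string of $u$. Its second string is a prefix of the second string of $w$. The layer fixes both lengths.

For (2), choose uniformly random strings of lengths $a_1$ and $c_H$, and follow their prefixes through the layers. A node of layer $i$ is visited with probability $b^{-a_i-c_i}=b^{\sigma_i-H}$. A path meets an antichain at most once, so $B\le b^H$. Every layer has demand exactly $b^H$.

For (3), every path arises from two such strings, and $a_1=c_H=H-k$. The largest layer has $b^{H-1}$ nodes. ∎

**Packing.** A routed cell in this DAG serves $H$ nodes. We now show that, for large $b$, an average cell of a $q$-layout serves at most about $k$. We allow real intervals and subsets of the nodes, because Section 4.2 needs them.

**Lemma 4.4.** *Let $U$ be a set of nodes in the layers, and let $\theta>0$. Give each $v\in U$ a union $A_v$ of at most $q$ half-open intervals in $[0,S)$, of total length $\theta r_v$. Suppose incomparable nodes get disjoint sets. Then for every real $Q>2q$,*
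$$\left(1-\frac{2q}{Q}\right)\theta\,r(U)\ \le\ kS\left(1+\frac{Q}{b-1}\right).$$

*Proof.* Rescale so that $\theta=1$. We write $|X|$ for the total length of $X$.

**Cores.** A *$t$-block* is an interval $[jb^t/Q,(j+1)b^t/Q)$ with $j$ an integer. Each $(t+1)$-block is a union of $t$-blocks.

The *core* of a node $v\in U$ of level $t$ is the union of the $t$-blocks contained in $A_v$. Each interval of $A_v$ loses at most two block lengths, so the core has length at least $(1-2q/Q)r_v$.

Let $C_i$ be the union of the cores in layer $i$. These cores are disjoint, so
$$\sum_i|C_i|\ge(1-2q/Q)\,r(U).\tag{1}$$

**The envelope.** For $x\in[0,S)$ define
$$\tau_i(x)=\min\Big\{\max_{j\le i,\ x\in C_j}\sigma_j,\ \ \max_{j\ge i,\ x\in C_j}\sigma_j\Big\},$$
where an empty maximum is 0. As a function of $i$, this is the minimum of a non-decreasing and a non-increasing sequence. It is therefore unimodal.

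For each integer $\delta\ge0$, let $X_{i,\delta}=\{x:\tau_i(x)=\sigma_i+\delta\}$. For fixed $i$ these sets cover $C_i$. For fixed $x$ and $\delta$, the indices $i$ with $x\in X_{i,\delta}$ give a unimodal subsequence of $\sigma$. By Lemma 4.2,
$$\sum_i|X_{i,\delta}|\le kS.\tag{2}$$

**Valleys.** Let $\delta\ge1$ and $t=\sigma_i+\delta$. Every core of level at least $t$ is a union of $t$-blocks. Hence so are the sets $\{\tau_i\ge t\}$ and $\{\tau_i\ge t+1\}$, and so is their difference $X_{i,\delta}$.

Take one $t$-block of $X_{i,\delta}$. Since $t>\sigma_i$, it lies in the core of a node $u$ from an earlier layer, and in the core of a node $w$ from a later layer. A node of layer $i$ that meets the block is comparable with both, so it lies between them. By Lemma 4.3(1) there is at most one such node.

That node covers length at most $b^{\sigma_i}$, which is $Qb^{-\delta}$ times the length of the block. Therefore
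$$|C_i\cap X_{i,\delta}|\le Qb^{-\delta}\,|X_{i,\delta}|.\tag{3}$$

By (2) and (3), $\sum_i|C_i|\le kS\big(1+Q\sum_{\delta\ge1}b^{-\delta}\big)$. Combining this with (1) proves the lemma. ∎

*Proof of the lower bounds in Theorem 4.1.* View cell $j$ as the interval $[j,j+1)$, and trim each $A_v$ to length $r_v$. Lemma 4.4, applied to all nodes of the layers, gives
$$\frac{S_q}{B}\ \ge\ \frac{k+1}{2}\cdot\frac{1-2q/Q}{1+Q/(b-1)}.\tag{4}$$

For the first claim take $Q=4q$ and $b=4q+1\le(2q)^3$. Then (4) gives $S_q/B\ge(k+1)/8$. Choose
$$k=\left\lfloor\min\left\{\sqrt h,\ \frac{\log R}{3\log 2q}\right\}\right\rfloor ,$$
so that $H\le h$ and $b^k\le R$. If this $k$ is zero, the bound $\rho\ge1$ suffices.

For the second claim take $Q=\sqrt b$ and let $b\to\infty$. Then $\rho(q,h)\ge(k+1)/2$ for the largest $k$ with $k(k+1)/2\le h$. This $k$ satisfies $k+3/2>\sqrt{2h}$, which gives the stated bound. ∎

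**Corollary 4.5.** *Over DAGs with at most $M\ge2$ source-to-sink paths, the worst-case ratio $S_1/B$ is $\Theta(\sqrt{\log M})$.*

*For each fixed $c\ge2$, it is $\Theta(\sqrt{\log n})$ over $n$-node DAGs of depth at most $c\log n$, and also over $n$-node DAGs with at most $n^c$ such paths.*

*Proof.* The upper bounds are Theorems 3.5 and 3.8. For the lower bounds use $D(k,5)$, whose ratio is at least $(k+1)/8$ by (4). By Lemma 4.3(3), it has $\log n=\Theta(k^2)$ and at most $n^2$ paths. Its depth is $H+2\le2\log n$. Other values of $n$ are reached by appending a path of nodes of demand zero. ∎

### 4.2 Recursive Binary Splitting and Multiway Splitting

The demands are now ours to choose, and the work of a node is its in-degree. This freedom does not remove the overhead.

**Theorem 4.6.** *Fix either reducer type and any $q\ge1$.*

1. *Every DAG of depth at most $h$ and every budget $B\ge1$ satisfy*
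$$T_q(B)\le O\left(\min\left\{\sqrt h,\ 1+\frac{\log B}{\log 2q}\right\}\right)T(B).$$
2. *For every $k\ge1$ there are a DAG of depth $k(k+1)/2+3$ and a budget $B$ such that*
$$S\cdot T_q(S)\ \ge\ \frac{k}{96}\,B\cdot T(B)\qquad\text{for all }S\ge B.$$

*In particular, the supremum of $T_q(B)/T(B)$ over all budgets and all DAGs of depth at most $h$ is $\Theta(\sqrt h)$.*

*Proof.* **Upper bound.** Let $K$ be the least power of two with $K\ge\rho(q,h,B)$. In an optimal routed solution, replace each reducer size $r$ by $\lfloor r/K\rfloor$. Drop the reducer if the new size is below 2.

Every antichain now has demand at most $B/K$. So there is a $q$-layout of size $B$.

If $r\ge2K$, the new size is at least $r/(2K)$, and the additive term of the duration does not grow. If $r<2K$, the new duration is $d\le2K\lceil d/r\rceil$. In both cases the duration grows by a factor of at most $2K$. Theorem 4.1 bounds $K$.

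**Construction.** Take powers of two $b>4q$ and $g>k$. Let $n$ and $r_v$ be the number of nodes and the demands of $D(k,b)$. Put $\Lambda=n+gb^k+1$ and $B=gb^H$.

Raise the in-degree of each node $v$ of the layers to exactly $\Lambda g r_v$. To do so, add private predecessors of $v$, each with one incoming arc from the source. The order among the old nodes is unchanged, and the depth becomes $H+3$.

**Routed solution.** By Lemma 4.3(2), reducers of size $gr_v$ can be served by routing $B$ cells. Each node of the layers then takes time at most $\Lambda+gr_v+1\le2\Lambda$. The other nodes on a path take at most $n+1$ in total. Hence $T(B)\le3\Lambda H$.

**Solutions with $q$ segments.** Consider reducer sizes $x_v$ with a $q$-layout of size $S\ge B$. Write their makespan as $\gamma\Lambda H$. It suffices to prove $\gamma S\ge kB/32$. This is immediate if $\gamma\ge k/2$, so assume $\gamma<k/2$.

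Let $t_v$ be the duration of $v$. Averaging over the random path of Lemma 4.3(2) gives
$$\sum_v r_vt_v\le\gamma\Lambda Hb^H .$$
Let $U$ be the set of nodes in the layers with $t_v\le2\gamma\Lambda$. Then $r(U)\ge Hb^H/2$.

For both reducer types, $t_v\ge\Lambda gr_v/\max\{x_v,1\}$. Put $\theta=g/(2\gamma)$, which exceeds 1. Every $v\in U$ then has $x_v\ge\theta r_v$.

Trim the sets of these nodes to length $\theta r_v$, and apply Lemma 4.4 with $Q=4q$. We obtain
$$S\ \ge\ \frac{\theta\,r(U)}{4k}\ \ge\ \frac{gHb^H}{16\gamma k}\ =\ \frac{(k+1)B}{32\gamma}.\qquad∎$$

## 5 Conclusion

Contiguous reducers need at most a constant times the geometric mean of the routed space and the space without reuse. In terms of depth, the worst-case cost is $\Theta(\sqrt h)$, whether it is paid in space or in makespan. When sizes are unrestricted, allowing a bounded number of segments improves only the constant, and the best possible leading term for space is $\sqrt{h/2}$.

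Two questions remain open. One is the leading constant for a single segment. The other is whether $O(\sqrt{\log n})$ overhead suffices for every $n$-node DAG. By Theorems 3.5 and 3.8, a counterexample would need both superlogarithmic depth and superpolynomially many paths.
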